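# A Sharp Loss of Smoothness for Separable Covariance Kernels with Functional Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process can be conditioned on its values over an arbitrary subset of its domain. If the covariance kernel is $\gamma$-Hölder continuous, the conditional kernel is known to be $\gamma/2$-Hölder continuous, whatever the subset. However, for Brownian motion no smoothness is lost at all. In this paper we ask whether the loss is real for the kernels used in practice, and show that it is real for separable kernels in every dimension $d\ge2$. It suffices that one factor be a one-dimensional kernel whose reproducing kernel Hilbert space is a Sobolev space, of any order. The other factor may be any strictly positive definite, Hölder continuous kernel. This determines the best exponent for the Brownian sheet and for products of power exponential or Matérn kernels. The loss already occurs when the subset is a convergent sequence, and for products of Sobolev kernels it also affects the conditional mean of infinitely differentiable data.

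## 1 Introduction

Gaussian processes are a standard way to predict an unknown function from partial information about it. Nicholson, Kiessler and Brown [2022] treat the case in which the function is known on an arbitrary subset $T_0$ of a compact domain $T\subset\mathbb R^d$. They express the conditional mean $\mu_0$ and covariance $k_0$ through an orthogonal projection, and recover both as limits over finite subsets of $T_0$.

Their proof of weak convergence (Theorem 4.2) needs an estimate which does not depend on the conditioning set. They show that a $\gamma$-Hölder kernel $k$ has uniformly $\gamma/2$-Hölder conditional kernels. In essence this is the inequality

$$|k_0(s,t)-k_0(s',t)|\le \|k_t\|\,\|k_s-k_{s'}\|, \tag{1}$$

where $k_t=k(\cdot,t)$ and the norm is that of the reproducing kernel Hilbert space (RKHS). Our question is whether conditioning can really remove half of the smoothness of a kernel.

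As motivation, consider the family singled out in their Section 2.2,

$$k(s,t)=C\exp\Big(-\sum_{i=1}^d \ell_i|s_i-t_i|^{p_i}\Big),\qquad 0<p_i\le 2. \tag{2}$$

These kernels are separable, meaning that they are products of kernels in separate variables. Such kernels are common in computer experiments and in space-time models. When $d\ge2$ and the $p_i$ are not all $2$, we show that the best Hölder exponent valid for all $T_0$ is exactly $\min_i p_i/2$. In particular, the Lipschitz kernel $e^{-|s_1-t_1|-|s_2-t_2|}$ has a conditional kernel which is not Hölder continuous of any order above $1/2$.

The closest results in the literature point the other way. Conditioning Brownian motion produces independent bridges, whose covariance stays Lipschitz. Shadrin [2001] proved that complete spline interpolation of degree $2m-1$ controls the $m$th derivative in the supremum norm for arbitrary knots, which is half a derivative more than the RKHS provides. Mayboroda and Maz'ya [2009, 2014] obtained a gain of half a derivative for polyharmonic Green functions in arbitrary bounded domains of odd dimension. For example, the clamped biharmonic Green function in $\mathbb R^3$, which has the same singularity as $e^{-|s-t|}$, always has a bounded gradient. Smooth data can also improve the convergence rate of kernel interpolation [Karvonen et al., 2025]. We are not aware of an earlier proof that (1) is sharp for the kernels (2).

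Our reasoning is that a zero set can tie a very short increment to a fixed linear functional. As an illustration, take (2) with $d=2$, $p_1=\gamma<2$ and $p_2=2$, on a rectangle with the origin in its interior. Let $\phi(x)=|x|^{\gamma/2}/\log^2|x|$ near $0$, with $\phi$ smooth elsewhere. The smooth dyadic pieces of $\phi$ have summable norms in $H^{(1+\gamma)/2}$, which is the RKHS of the first factor. Hence

$$F(x,y)=(y-\phi(x))e^{-\ell_2y^2}$$

lies in the RKHS of $k$. Let $T_0$ be its zero set, the graph of $\phi$.

Every $u$ in the RKHS has a continuous derivative $\partial_yu$, and $u\mapsto\partial_yu(0,0)$ is a bounded functional which equals $1$ at $F$. Since $F$ is in the closed span of the functions $k_0(\cdot,t)$, one of them, say $u$, has $\partial_yu(0,0)\ne0$. As $u(x,\phi(x))=0$, the mean value theorem gives

$$|u(x,0)-u(0,0)|\ge c\,\phi(x)$$

for small $x$. Thus $k_0$ has no Hölder exponent above $\gamma/2$.

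This argument needs a derivative in $y$, and the main task is to do without one. We replace it by an average of many short chords, and pass that average to a single increment through an oscillating function of minimal norm. The idea of a derivative averaged along a level set comes from the counterexamples to spectral synthesis of Schwartz [1948] and Malliavin [1959], which Varopoulos [1967] connected with tensor products. For the Brownian sheet, such functionals underlie the known failure of the sharp Markov property on a triangle [Dalang and Walsh, 1992].

Section 2 fixes notation and proves a sampling inequality. Section 3 constructs the conditioning sets, and Section 4 derives the sharp modulus of continuity. Section 5 gives a consequence for designs lying near $T_0$ but not on it, and Section 6 treats the standard kernel families. Background on RKHS theory can be found in Paulsen and Raghupathi [2016].

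## 2 Preliminaries

Throughout, $T=T_1\times T_2$, where $T_1\subset\mathbb R^{d-1}$ is compact and convex with more than one point, and $T_2$ is a compact interval. All segments and intervals are nondegenerate. The prior mean is zero and

$$k((x,y),(x',y'))=q(x,x')\,r(y,y').$$

We assume that $q$ is strictly positive definite and $\beta$-Hölder continuous for some $\beta\in(0,1]$, so that $\|q_x-q_{x'}\|^2\le C|x-x'|^\beta$. The assumption on $r$ is given in Section 2.2. The letters $c,C$ denote positive constants which may change from line to line.

### 2.1 Reproducing Kernel Hilbert Spaces

Let $\mathcal H(T)$, $\mathcal H_q$ and $\mathcal H_r$ be the RKHS of $k$, $q$ and $r$. Write $Q=Q_{T_0}$ for the orthogonal projection onto the closed span of $\{k_s:s\in T_0\}$. For data $g\in\mathcal H(T)$, the conditional mean and covariance are

$$\mu_0=Qg,\qquad k_0(\cdot,t)=k_t-Qk_t .$$

The function $Qg$ agrees with $g$ on $T_0$, and is orthogonal to every function vanishing on $T_0$. Also,

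$$\|Qg\|\,\|\Xi\|\ge\langle g,\Xi\rangle\qquad\text{for }\Xi\in\operatorname{Span}\{k_s:s\in T_0\}. \tag{3}$$

We have $\mathcal H(T)=\mathcal H_q\otimes\mathcal H_r$ [Paulsen and Raghupathi, 2016, Theorem 5.11]. For $u\in\mathcal H(T)$ and $\rho\in\mathcal H_q$, put $u_\rho(y)=\langle u,\rho\otimes r_y\rangle$. Then $u_\rho\in\mathcal H_r$, $\|u_\rho\|\le\|u\|\|\rho\|$, and $\langle u_\rho,\phi\rangle=\langle u,\rho\otimes\phi\rangle$.

Suppose that $D_1,\dots,D_N\in\mathcal H_r$ satisfy $\sum_i\langle\phi,D_i\rangle^2\le A\|\phi\|^2$ for all $\phi\in\mathcal H_r$. Duality and expansion in an orthonormal basis of $\mathcal H_q$ give

$$\Big\|\sum_i\rho_i\otimes D_i\Big\|^2\le A\sum_i\|\rho_i\|^2\qquad\text{for all }\rho_i\in\mathcal H_q. \tag{4}$$

To treat increments of all orders together, we measure roughness by prediction errors. Let $S\subset T_1$ be finite and nonempty, and let $x\in T_1\setminus S$. Let $e=\sum_{a\in S}c_aq_a$ be the projection of $q_x$ onto $\operatorname{Span}\{q_a:a\in S\}$, and set

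$$\sigma=\|q_x-e\|,\qquad j=(q_x-e)/\sigma .$$

Then $\|j\|=1$, $j|_S=0$ and $j(x)=\sigma$. For a function $u$ on $T$, define

$$R_{S,x}(u)=\frac1\sigma\sup_{y\in T_2}\Big|u(x,y)-\sum_{a\in S}c_au(a,y)\Big| .$$

For $u\in\mathcal H(T)$, the analogue of (1) is

$$R_{S,x}(u)=\|u_j\|_\infty\le \|u\|\sup_y r(y,y)^{1/2}. \tag{5}$$

### 2.2 Kernels of Sobolev Type

We say that $r$ is of *Sobolev type of order* $p>0$ if $\mathcal H_r=H^{(1+p)/2}(T_2)$ with equivalent norms, and we assume this from now on.

A stationary kernel has this property if its spectral density is comparable to $(1+|\zeta|)^{-1-p}$ [Wendland, 2005, Chapter 10]. This includes the Matérn kernel of smoothness $\nu$, with $p=2\nu$. It includes $e^{-\ell|y-y'|^p}$ for $0<p<2$, because the symmetric stable density is positive, continuous and asymptotic to a multiple of $|\zeta|^{-1-p}$ [Blumenthal and Getoor, 1960]. The kernel $\min(y,y')$ on a compact interval in $(0,\infty)$ has order $1$.

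Fix $\psi\in C_c^\infty(\mathbb R)$ and $\kappa\ge0$. If $0<L\le1$ and $\Psi$ is a sum of $N$ translates of $\psi(\cdot/L)$ with non-overlapping supports, then

$$\|\Psi\|_{H^\kappa(\mathbb R)}^2\le CNL^{1-2\kappa}. \tag{6}$$

For integer $\kappa$ this follows by scaling, and the other cases follow by Hölder's inequality on the Fourier side.

For $0<\eta\le1/2$, put $M(\eta)=\eta^{p-2}$ if $p<2$, and $M(\eta)=\log(1/\eta)$ if $p=2$.

**Lemma 2.1.** *Let $J_1,\dots,J_N\subset T_2$ be non-overlapping intervals of length $L\le1$, let $z_i,z_i'\in J_i$, and let $\phi\in\mathcal H_r$.*

*(a) If $p\le1$, then $\sum_i|\phi(z_i)-\phi(z_i')|^2\le CL^p\|\phi\|^2$.*

*(b) If $1\le p\le2$ and $|z_i-z_i'|\ge\eta$ for each $i$, then*

$$\sum_i\Big|\frac{\phi(z_i)-\phi(z_i')}{z_i-z_i'}\Big|^2\le C\big(L^{-1}+M(\eta)\big)\|\phi\|^2 .$$

*Proof.* Suppose $f\in L^2(\mathbb R)$ has frequencies in $[-Z,Z]$, where $Z\ge1/L$. Averaging over a subinterval of length $1/Z$ gives $\sup_{J_i}f^2\le\int_{J_i}(2Zf^2+Z^{-1}f'^2)$. Hence

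$$\sum_i\sup_{J_i}f^2\le3Z\|f\|_{L^2}^2 . \tag{7}$$

Extend $\phi$ to $H^{(1+p)/2}(\mathbb R)$ with comparable norm, and put $Z_l=2^l/L$. Write $\phi=\sum_{l\ge0}\phi_l$, where $\phi_0$ has frequencies $|\zeta|\le Z_0$ and $\phi_l$ has frequencies $Z_{l-1}<|\zeta|\le Z_l$. The Sobolev norms $A_l$ of the $\phi_l$ satisfy $\sum A_l^2\le C\|\phi\|^2$. For $l\ge1$, (7) gives

$$\Big(\sum_i\sup_{J_i}\phi_l^2\Big)^{1/2}\le CZ_l^{-p/2}A_l,\qquad \Big(\sum_i\sup_{J_i}\phi_l'^2\Big)^{1/2}\le CZ_l^{1-p/2}A_l .$$

For (a), the first bounds sum to at most $CL^{p/2}\|\phi\|$. The squared increments of $\phi_0$ sum to at most $L\|\phi_0'\|_{L^2}^2\le CL^p\|\phi\|^2$.

For (b), the two bounds and the mean value theorem show that the difference quotients of $\phi_l$ have Euclidean norm at most $C\min(Z_l,1/\eta)Z_l^{-p/2}A_l$. By the Cauchy–Schwarz inequality, these norms sum to at most $CM(\eta)^{1/2}\|\phi\|$. By (7), the squared difference quotients of $\phi_0$ sum to at most $3L^{-1}\|\phi_0'\|_{L^2}^2\le CL^{-1}\|\phi\|^2$. □

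## 3 Deriving the Conditioning Sets

In this section we show that conditional means of fixed data attain (5) up to a constant, however small $\sigma$ may be. We first construct finite sets, and then combine them into one convergent sequence.

### 3.1 Derivation

We work in a closed interval $J\subset T_2$. After an affine change of the variable $y$, we may take $J=[-1,2]$. Fix a smooth function $\chi$ supported in $J$ with $\chi=1$ on $[0,1]$.

The first lemma provides a comb of height $\eta$ and a family of chords, both with bounded norm. When $p<1$, the teeth of the comb are placed on a Cantor set. The dyadic summation used in that case is familiar from the construction of Lévy area [Coutin and Qian, 2002].

**Lemma 3.1.** *Let $p\le2$. There are a compact set $K\subset[0,1]$, a constant $C_0$, and a function $b\in\mathcal H_r$ supported in $J$ and nondecreasing from $0$ to $1$ on $[0,1]$, with the following property. For every small $\eta>0$ there are points $y_0<y_1'<y_1<\dots<y_N'<y_N$ of $K$ such that:*

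*(i) $b(y_{i-1})<b(y_i)\le b(y_i')+\eta$ for $1\le i\le N$, and $\sup_{y\in K}\min_i|y-y_i|\to0$ as $\eta\to0$.*

*(ii) Some function of norm at most $C_0$ in $\mathcal H_r$ equals $0$ at each $y_i$ and $\eta$ at each $y_i'$.*

*(iii) If $z_i\in[y_{i-1},y_i']$ and $\xi_1,\dots,\xi_N$ lie in order on a segment in $T_1$, then there are weights $w_i>0$ with*

$$\sum_iw_i\big(b(y_i)-b(z_i)\big)\ge\frac12,\qquad\Big\|\sum_iw_i\,q_{\xi_i}\otimes(r_{z_i}-r_{y_i})\Big\|\le C_0 .$$

*Proof.* **Case $1\le p\le2$.** Take $K=[0,1]$, $b(y)=y\chi(y)$, $N=\lfloor M(\eta)/8\rfloor$, $y_i=i/N$ and $y_i'=y_i-\eta$. Then $N\to\infty$, $N\le1/(8\eta)$, and (i) holds.

Choose $\psi\in C_c^\infty(-1/2,1/2)$ with $\psi(y)=-y$ for $|y|\le1/4$. For integers $l$ with $N\le2^l\le1/(4\eta)$, the function

$$\Psi_l(y)=2^{-l}\sum_{i=1}^N\psi\big(2^l(y-y_i)\big)$$

has the values required in (ii). By (6), $\|\Psi_l\|_{H^\kappa}^2\le CN2^{l(2\kappa-3)}$. If $p<2$, the largest such $l$ gives $\|\Psi_l\|^2\le CN\eta^{2-p}\le C$.

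If $p=2$, there are at least $c\log(1/\eta)$ admissible values of $l$, and for $l\le l'$,

$$|\langle\Psi_l,\Psi_{l'}\rangle_{H^{3/2}}|\le\|\Psi_l\|_{H^2}\|\Psi_{l'}\|_{H^1}\le CN2^{-(l'-l)/2}.$$

The average of the $\Psi_l$ therefore has squared norm at most $CN/\log(1/\eta)\le C$. This proves (ii).

For (iii), take $w_i=1/(N(y_i-z_i))$. The first sum equals $1$. By Lemma 2.1(b) and (4), the second has squared norm at most $C(N+M(\eta))/N\le C$.

**Case $p<1$.** Choose $\lambda\in(0,1/2)$ so that $\tau=2\lambda^p$ satisfies $1<\tau<2^\beta$. This is possible because $2^{1-p}>1$. Let $K$ be the Cantor set obtained from $[0,1]$ by repeatedly keeping the two end subintervals of relative length $\lambda$. Level $l$ of the construction has $2^l$ intervals of length $\lambda^l$.

Let $b_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$b_l(y)=2^{-l}\sum_ab_0\big((y-a)/\lambda^l\big),$$

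where $a$ runs over the left endpoints at level $l$. Applying (6) with $\psi=b_1-b_0$ gives

$$\|b_{l+1}-b_l\|^2\le C4^{-l}2^l\lambda^{-lp}=C\tau^{-l}.$$

Thus $b=\chi\lim_lb_l$ belongs to $\mathcal H_r$. On $[0,1]$ it is the Cantor function of $K$.

Choose $N=2^n$ with $1/N\le\eta<2/N$. Let $y_0,\dots,y_{N-1}$ be the left endpoints at level $n$ and let $y_N=1$, so that $b(y_i)=i/N$. Let $n'$ be the least integer with $\lambda^{n'p}\le1/N$. Since $\tau>1$, we have $n'>n$. Put $L=\lambda^{n'}$ and $y_i'=y_{i-1}+L\in K$. Then $\lambda^p/N<L^p\le1/N$, and (i) holds.

For (ii), place a bump of height $\eta$ and radius $L/2$ at each $y_i'$. By (6), their sum has squared norm at most $CN\eta^2L^{-p}\le C$.

For (iii), take $w_i=1$. Each term of the first sum is at least $2^{-n}-2^{-n'}\ge1/(2N)$. The second sum equals

$$\sum_iq_{\xi_i}\otimes(r_{z_i}-r_{y_{i-1}})-\Lambda_n,\qquad\text{where}\quad\Lambda_l=\sum_{i=1}^{2^l}q_{\xi_{l,i}}\otimes(r_{y_{l,i}}-r_{y_{l,i-1}}),$$

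with $y_{l,i}=y_{i2^{n-l}}$ and $\xi_{l,i}=\xi_{i2^{n-l}}$. By Lemma 2.1(a) and (4), the first part has squared norm at most $CL^pN\le C$. For $l<n$,

$$\Lambda_{l+1}-\Lambda_l=\sum_{i=1}^{2^l}(q_{\xi_{l+1,2i-1}}-q_{\xi_{l+1,2i}})\otimes(r_{y_{l+1,2i-1}}-r_{y_{l+1,2i-2}}).$$

The two values of $y$ in the $i$th term lie in the $i$th interval at level $l$. Because the $\xi_i$ are in order, the distances $|\xi_{l+1,2i-1}-\xi_{l+1,2i}|$ sum to at most $\operatorname{diam}T_1$. Lemma 2.1(a), (4) and Hölder's inequality now give

$$\|\Lambda_{l+1}-\Lambda_l\|^2\le C\lambda^{lp}2^{l(1-\beta)}=C(\tau2^{-\beta})^l .$$

Since $\|\Lambda_0\|\le C$ and $\tau<2^\beta$, we obtain $\|\Lambda_n\|\le C$. □

Let $h_\eta$ be the function of least norm in $\mathcal H_r$ subject to $h(y_i)=0$ and $h(y_i')\ge\eta$ for all $i$. As for support vector machines [Boser et al., 1992], the inequality constraints produce coefficients of one sign.

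**Lemma 3.2.** *We have $\|h_\eta\|\le C_0$ and*

$$h_\eta=\sum_ia_ir_{y_i}+\sum_ia_i'r_{y_i'},\qquad a_i'\ge0,\qquad\eta\sum_ia_i'\le C_0^2,$$

*with $h_\eta(y_i')=\eta$ whenever $a_i'>0$. As $\eta\to0$, $h_\eta\to0$ weakly in $\mathcal H_r$ and uniformly on $T_2$.*

*Proof.* The norm bound follows from Lemma 3.1(ii). The expansion, the signs and the condition at $y_i'$ are the Karush–Kuhn–Tucker conditions. Pairing the expansion with $h_\eta$ gives $\|h_\eta\|^2=\eta\sum a_i'$.

Bounded subsets of $\mathcal H_r$ are equicontinuous, so weak convergence implies uniform convergence. By Lemma 3.1(i), any weak limit point $h$ vanishes on $K$. The expansion then gives $\langle h_\eta,h\rangle=0$ for all $\eta$, so $h=0$. □

Next we show that adding the comb to a function folds its zero set enough for that set to contain the chords.

**Lemma 3.3.** *Let $p\le2$, and let $I\subset T_1$ be a segment from $x^-$ to $x^+$. Suppose $\rho,\theta,e\in\mathcal H_q$ and a number $\theta_0>0$ satisfy*

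$$\theta_0\le\theta\le e\ \text{ on }I,\qquad\rho(x^-)<0,\qquad\rho(x^+)>\theta(x^+).$$

*Then $F=\rho\otimes\chi-\theta\otimes b-e\otimes h_\eta$ vanishes on a finite set $E_1\subset I\times[0,1]$ such that, for every $\tilde\rho\in\mathcal H_q$ and every $T_0\supset E_1$,*

$$\|Q_{T_0}(\tilde\rho\otimes\chi-\theta\otimes b)\|\ge\theta_0/(2C_0).$$

*Proof.* For $1\le i\le N$, let $\xi_i$ be the first point of $I$ at which $\rho/\theta=b(y_i)$. These points exist and are in order, and $F(\xi_i,y_i)=0$. By Lemma 3.1(i),

$$F(\xi_i,y_{i-1})>0,\qquad F(\xi_i,y_i')\le\theta(\xi_i)\eta-e(\xi_i)\eta\le0 .$$

Hence $F(\xi_i,z_i)=0$ for some $z_i\in[y_{i-1},y_i']$.

Let $E_1$ consist of the points $(\xi_i,y_i)$ and $(\xi_i,z_i)$, and let $\Xi$ be the second sum in Lemma 3.1(iii). Since $\chi=1$ on $[0,1]$ and $b$ is nondecreasing there,

$$\langle\tilde\rho\otimes\chi-\theta\otimes b,\Xi\rangle=\sum_iw_i\theta(\xi_i)\big(b(y_i)-b(z_i)\big)\ge\theta_0/2 .$$

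The result follows from (3). □

We now tie the comb to one prediction error. The statement allows additional conditioning points, so that it can be iterated. Fix a bounded set $\mathcal G\subset\mathcal H(T)$ with dense span, the main example being $\{k_t:t\in T\}$. For a sequence of pairs $(S_n,x_n)$, write $e_n,\sigma_n,j_n,R_n$ for the objects of Section 2.1.

**Proposition 3.4.** *Let $p>0$. Suppose $|S_n|\le m$, $x_n\to x_*$ and $\sigma_n\to0$. Let $I_0\subset T_1$ be a segment on which $q_{x_*}>0$, and let $B\subset T_2\setminus J$ be finite. Then there is $c>0$ with the following property. For infinitely many $n$, there are a finite set $E\subset(S_n\cup\{x_n\}\cup I_0)\times J$ and a neighborhood $U$ of $B$ in $T_2$ such that*

$$\sup_{g\in\mathcal G}R_n(Q_{T_0}g)\ge c\qquad\text{whenever}\quad E\subset T_0\subset E\cup(T_1\times U).$$

*Proof.* Note that $e_n\to q_{x_*}$. Along a subsequence, we will construct $E$, $U$ and a norm convergent sequence $g_n$ such that $u=Q_{T_0}g_n$ satisfies

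$$\|u\|\ge c_0,\qquad\|u\|^2\le C\|u_{j_n}\|_\infty+|\langle u_{j_n},\chi\rangle|+o(1)\|u\|, \tag{8}$$

uniformly over the permitted sets $T_0$, with $c_0>0$ and $C$ independent of $n$.

We first check that this suffices. Approximating $\chi$ within $c_0/4$ by a fixed finite combination of the $r_y$ gives

$$|\langle u_{j_n},\chi\rangle|\le C\|u_{j_n}\|_\infty+\tfrac14c_0\|u\| .$$

Together with (8), this shows that $R_n(Q_{T_0}g_n)\ge c_1>0$ for large $n$. By (5), we may replace $g_n$ by a fixed element of $\operatorname{Span}\mathcal G$ close to $\lim g_n$, and keep the lower bound $c_1/2$. Since $R_n$ is a seminorm, the proposition follows.

**Case $p>2$.** Put $b(y)=y\chi(y)$, $g_n=q_{x_*}\otimes b$, $\eta=\sigma_n/q(x_n,x_*)$, and

$$E=(S_n\times\{0\})\cup\{(x_n,\eta)\},\qquad U=T_2\setminus J .$$

The function $g_n-j_n\otimes\chi$ vanishes on $T_0$, so $\|u\|^2=\langle u,g_n\rangle=\langle u_{j_n},\chi\rangle$. Since $\mathcal H_r$ embeds in $C^1$, we have $\|r_\eta-r_0\|\le C\eta$. Therefore

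$$\Xi=\frac{q_{x_n}\otimes r_\eta-e_n\otimes r_0}{\sigma_n}=j_n\otimes r_\eta+e_n\otimes\frac{r_\eta-r_0}{\sigma_n}$$

is bounded. It lies in $\operatorname{Span}\{k_s:s\in E\}$ and satisfies $\langle g_n,\Xi\rangle=1$, so (3) gives (8).

**Case $p\le2$.** We begin by choosing the data. Given $m+3$ distinct points of $T_1$, the tuples in $\mathcal H_q^{m+3}$ which are linearly independent on those points form an open dense set, by strict positive definiteness. Choose such points in each member of a countable base of subsegments of $I_0$. Baire's theorem gives a subspace $V\subset\mathcal H_q$ of dimension $m+3$ in which no nonzero function vanishes on a subsegment of $I_0$.

Choose orthonormal $v_n,v_n'\in V$ vanishing on $S_n\cup\{x_n\}$. Along a subsequence they converge to an orthonormal pair $v,v'$. By the choice of $V$, there is a segment $I\subset I_0$ on which $v$ has no zero, with $v'/v$ taking different values at its endpoints $x^\pm$.

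Let $\theta$ be a multiple of $v$ with $0<\theta<q_{x_*}$ on $I$. With $C_q=\sup_xq(x,x)^{1/2}$, let $\rho$ be a combination of $v,v'$ such that

$$\rho(x^-)<-C_q,\qquad\rho(x^+)>\theta(x^+)+C_q .$$

Let $\theta_n,\rho_n$ be the same combinations of $v_n,v_n'$, and define

$$g_n=\rho_n\otimes\chi-\theta_n\otimes b .$$

This sequence converges in norm, and $g_n=0$ on $(S_n\cup\{x_n\})\times T_2$.

Next we choose the set. Put $\eta=\sigma_n/e_n(x_n)$, which tends to $0$, and

$$F_n=g_n+j_n\otimes\chi-e_n\otimes h_\eta .$$

Since $|j_n|\le C_q$, Lemma 3.3 applies for large $n$ to $\rho_n+j_n$, $\theta_n$ and $e_n$, with $\theta_0=\frac12\min_I\theta$. With $E_1$ from that lemma, let

$$E=E_1\cup\big(S_n\times\{y_0,\dots,y_N\}\big)\cup\{(x_n,y_i'):a_i'>0\}.$$

The function $F_n$ vanishes on all three parts. On the last part this is because $j_n(x_n)=\sigma_n=e_n(x_n)\eta$. Lemma 3.3 also gives the first inequality in (8).

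To choose $U$, consider the functions in $\mathcal H_r$ which vanish near $B$. Their closure has finite codimension, because its annihilator consists of distributions of bounded order supported on $B$. Since $h_\eta\to0$ weakly, there are such functions $f_n$ with $\|h_\eta-f_n\|\to0$. Put $\tilde h_n=f_n+\chi(h_\eta-f_n)$. Then $\tilde h_n=h_\eta$ on $[0,1]$, $\|\tilde h_n-h_\eta\|\to0$, and $\tilde h_n$ vanishes on a neighborhood $U\subset T_2\setminus J$ of $B$.

Replacing $h_\eta$ by $\tilde h_n$ in $F_n$ gives a function which vanishes on $T_0$ and is therefore orthogonal to $u$. It follows that

$$\|u\|^2=\langle u,g_n\rangle=\langle u_{e_n},h_\eta\rangle-\langle u_{j_n},\chi\rangle+o(1)\|u\| .$$

On the second and third parts of $E$ we have $u=g_n=0$. The second part gives $u_{e_n}(y_i)=0$. Since $q_{x_n}=e_n+\sigma_nj_n$, the third gives $u_{e_n}(y_i')=-\sigma_nu_{j_n}(y_i')$ whenever $a_i'>0$. By Lemma 3.2,

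$$|\langle u_{e_n},h_\eta\rangle|=\sigma_n\Big|\sum_ia_i'u_{j_n}(y_i')\Big|\le e_n(x_n)C_0^2\|u_{j_n}\|_\infty .$$

This proves the second inequality in (8). □

### 3.2 Limits

Proposition 3.4 can be applied repeatedly in shrinking intervals, with no stage disturbing the others.

**Theorem 3.5.** *Let $q$ be strictly positive definite and Hölder continuous, let $r$ be of Sobolev type, and let $\mathcal G\subset\mathcal H(T)$ be bounded with dense span. Fix $m\ge1$.*

*(a) There is $c>0$ such that, for every pair $(S,x)$ with $|S|\le m$ and $\sigma\le c$, some finite set $T_0$ satisfies $\sup_{g\in\mathcal G}R_{S,x}(Q_{T_0}g)\ge c$.*

*(b) Suppose $|S_n|\le m$, the sets $S_n\cup\{x_n\}$ converge to a point $x_*$, and $0<\varepsilon_n\to0$. Then there is a set $T_0$, consisting of a convergent sequence and its limit, for which*

$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\sup_{g\in\mathcal G}R_n(Q_{T_0}g)=\infty .$$

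*Proof.* If (a) failed for every $c=1/n$, a subsequence of the offending pairs would have $x_n$ convergent. This contradicts Proposition 3.4 with $B$ empty.

For (b), note that $\sigma_n\to0$, and fix $y_*\in T_2$. Suppose $E^1,\dots,E^{l-1}$ and $U_1,\dots,U_{l-1}$ have been chosen. Let $B_l$ consist of $y_*$ and the $y$-coordinates of all points chosen so far. Choose a closed interval $J_l$ within $1/l$ of $y_*$, disjoint from $B_l$ and contained in every earlier $U_i$. Choose a segment $I_0$ within $1/l$ of $x_*$ on which $q_{x_*}>0$.

Proposition 3.4 gives a constant $c_l>0$ and infinitely many admissible $n$. Take one, $n_l>n_{l-1}$, such that $\varepsilon_{n_l}\le c_l/l$ and $S_{n_l}\cup\{x_{n_l}\}$ lies within $1/l$ of $x_*$. Let $E^l$ and $U_l$ be the corresponding sets.

Put $T_0=\{(x_*,y_*)\}\cup\bigcup_lE^l$. This is a convergent sequence with its limit, and $E^l\subset T_0\subset E^l\cup(T_1\times U_l)$ for every $l$. The quantity in (b) is therefore at least $l$ at $n=n_l$. □

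## 4 Hölder Continuity and a Probabilistic Perspective

We can now answer the question of Section 1. Define the modulus of continuity of the conditional kernel by

$$\omega_{T_0}(\delta)=\sup\{|k_0(s,t)-k_0(s',t)|:\ s,s',t\in T,\ |s-s'|\le\delta\}.$$

**Theorem 4.1.** *Let $q$ be strictly positive definite and $r$ of Sobolev type. Let $0<\gamma<2$, and suppose that $k$ is $\beta$-Hölder continuous for some $\beta\in(\gamma/2,1]$. Suppose also that*

$$\|k_s-k_{s'}\|^2\le C|s-s'|^\gamma\ \text{ on }T,\qquad\|q_x-q_{x_*}\|^2\ge c|x-x_*|^\gamma$$

*for $x$ on some segment with endpoint $x_*$. Then, for all small $\delta$,*

$$c'\delta^{\gamma/2}\le\sup_{T_0\text{ finite}}\omega_{T_0}(\delta)\le\sup_{T_0\subset T}\omega_{T_0}(\delta)\le C'\delta^{\gamma/2}.$$

*Moreover, for every positive function $\omega(\delta)=o(\delta^{\gamma/2})$, there is a convergent sequence $T_0$ with $\limsup_{\delta\to0}\omega_{T_0}(\delta)/\omega(\delta)=\infty$. In particular, for some such $T_0$, the kernel $k_0$ is not Hölder continuous of any order above $\gamma/2$.*

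*Proof.* The upper bound is (1). For the lower bounds, take $S=\{x_*\}$ and let $x$ lie on the segment at distance $\delta$ from $x_*$. Then $e=aq_{x_*}$, where $a=q(x,x_*)/q(x_*,x_*)=1+O(\delta^\beta)$. For small $\delta$ this gives

$$\sigma\ge\|q_x-q_{x_*}\|-C\delta^\beta\ge c\delta^{\gamma/2}.$$

The functions $Qk_t=k_t-k_0(\cdot,t)$ are uniformly bounded, so

$$\sigma\sup_{t\in T}R_{S,x}(Qk_t)\le\omega_{T_0}(\delta)+C\delta^\beta ,$$

with $C$ independent of $T_0$.

Now apply Theorem 3.5 with $\mathcal G=\{k_t:t\in T\}$. Part (a) gives the first assertion. Part (b), with $\delta_n=2^{-n}$ and $\varepsilon_n=(\omega(\delta_n)+\delta_n^\beta)\delta_n^{-\gamma/2}$, gives the second. For the last assertion take $\omega(\delta)=\delta^{\gamma/2}/\log(1/\delta)$. □

When $k$ is $\gamma$-Hölder continuous, as in Nicholson et al. [2022], the first displayed hypothesis is automatic. The second says that the exponent $\gamma$ is attained in the variable $x$.

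The theorem also has a probabilistic reading. Under the prior, the increment between $(x_*,y)$ and $(x,y)$ has correlation $O(\delta^{\beta-\gamma/2})$ with every value of the process. Conditioning does not increase variances. Thus, after a suitable finite set of observations, one such increment has conditional correlation bounded away from zero with some value of the process, uniformly in $\delta$.

## 5 Inexact Locations

Nicholson et al. [2022] recover $k_0$ from finite subsets of $T_0$. One might hope that, for a process without derivatives, points approaching $T_0$ would serve equally well. The triangle example mentioned in Section 1 shows that this fails for the Brownian sheet. Lemma 3.3 shows that it fails however rough the two factors are.

**Proposition 5.1.** *Let $q$ be strictly positive definite and Hölder continuous, and let $r$ be of Sobolev type of order $p\le2$. There are a compact set $T_0$ and finite sets $D_n\to T_0$ in the Hausdorff metric whose conditional kernels do not converge pointwise to that of $T_0$.*

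*Proof.* Take $\theta=e=q_{x_*}$, a segment $I$ on which this function is positive, and any $\rho$ with endpoint values as in Lemma 3.3. Let $g=\rho\otimes\chi-\theta\otimes b$, and let $T_0$ be the zero set of $g$ in $I\times[0,1]$. Then $Q_{T_0}g=0$.

On the set $E_1$ corresponding to $\eta=1/n$ we have $g=\theta\otimes h_\eta$, which tends to zero uniformly. By compactness, these sets lie in shrinking neighborhoods of $T_0$. Adding a finite $1/n$-net of $T_0$ gives sets $D_n\to T_0$ with $\|Q_{D_n}g\|\ge c$.

Pointwise convergence of the conditional kernels would imply weak operator convergence of $Q_{D_n}$ to $Q_{T_0}$. This would give $\|Q_{D_n}g\|^2=\langle Q_{D_n}g,g\rangle\to0$, a contradiction. □

## 6 Examples

In this section $T$ is a box in $\mathbb R^d$, with $d\ge2$.

### 6.1 Power Exponential Kernels and the Brownian Sheet

**Corollary 6.1.** *Let $k$ be given by (2), with $\gamma=\min_ip_i<2$. Every conditional kernel is $\gamma/2$-Hölder continuous, and some conditional kernel is not Hölder continuous of any higher order. The same holds with $\gamma=1$ for the Brownian sheet kernel $\prod_i\min(s_i,t_i)$ on a box in $(0,\infty)^d$.*

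*Proof.* Order the coordinates so that $p_1=\gamma$. The upper bound follows from (1). If another $p_i$ is less than $2$, use that coordinate as $y$. Theorem 4.1 then applies with $\beta=\min(\gamma,1)$ and a segment parallel to the first axis. Otherwise, apply the illustration of Section 1 in a plane parallel to the first two axes. The Brownian sheet satisfies Theorem 4.1 with $\beta=\gamma=p=1$. □

### 6.2 Matérn Kernels

A product of Matérn kernels with smallest smoothness parameter $\nu$ belongs to the Hölder class $C^\alpha$ for every $\alpha<2\nu$. Taking larger sets $S$ shows that this exponent is halved for every $\nu$.

**Theorem 6.2.** *Let $k$ be a product of one-dimensional kernels of Sobolev type of orders $2\nu_1,\dots,2\nu_d$, and let $\nu=\min_i\nu_i$.*

*(a) For $\alpha<\nu$, we have $\|\mu_0\|_{C^\alpha}\le C\|g\|$ and $\|k_0(\cdot,t)\|_{C^\alpha}\le C$, uniformly in $T_0$ and $t$.*

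*(b) There are a convergent sequence $T_0$ and data $g\in C^\infty(T)$ such that $\mu_0\notin C^\alpha(T)$ for every $\alpha>\nu$.*

*(c) If the factors are Matérn kernels, there is a convergent sequence $T_0$ such that $k_0\notin C^\alpha(T\times T)$ for every $\alpha>\nu$.*

*Proof.* For $0\le\alpha<\nu$, the integral $\int(1+|\zeta|)^{2\alpha}\prod_i(1+|\zeta_i|)^{-1-2\nu_i}d\zeta$ is finite. Hence $\mathcal H(T)$ embeds in $C^\alpha(T)$, which gives (a).

Assume $\nu_1=\nu$, and use the last coordinate as $y$. Let $m=\lfloor\nu\rfloor+1$. Starting at an interior point $x_*$ of $T_1$, take $m+1$ consecutive points with spacing $\delta_n\to0$ on a line parallel to the first axis. Let $S_n$ be the first $m$ of them and $x_n$ the last. On this line $q$ is a constant multiple of the first factor, so we may regard $j_n$ as a unit vector in a space equivalent to $H^{\nu+1/2}$.

We claim that $j_n\to0$ weakly. Any weak limit point $j_\infty$ annihilates the functions vanishing near $x_*$. It therefore represents a combination of derivatives at $x_*$ of orders less than $\nu$. Each of these functionals is a norm limit of multiples of divided differences on $S_n$, and $j_n$ is orthogonal to the representers of those differences. Hence $\|j_\infty\|^2=\lim\langle j_\infty,j_n\rangle=0$ along the subsequence, proving the claim.

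Now let $\nu<\alpha<m$ and $\|u\|_{C^\alpha}\le1$. At the $m+1$ points, $u(\cdot,y)$ is the sum of a polynomial of degree less than $m$ with bounded coefficients and a remainder of size $O(\delta_n^\alpha)$. The pairing of $j_n$ with the polynomial tends to zero, uniformly in $u$ and $y$, by the claim. By (6), the remainder is interpolated by bumps of total norm $O(\delta_n^{\alpha-\nu})$. Therefore

$$\varepsilon_n(\alpha):=\sup\{R_n(u):\|u\|_{C^\alpha}\le1\}\to0 .$$

By inclusion of Hölder classes, this holds for every $\alpha>\nu$. Put $\varepsilon_n=\sum_{l\ge1}2^{-l}\min\{1,\varepsilon_n(\nu+1/l)\}$. Then $\varepsilon_n\to0$, and for each $\alpha>\nu$ we have $R_n(u)=O(\varepsilon_n)$ uniformly on bounded subsets of $C^\alpha$.

For (c), apply Theorem 3.5(b) with $\mathcal G=\{k_t:t\in T\}$. The functions $k_t-k_0(\cdot,t)$ are then unbounded in every $C^\alpha$ with $\alpha>\nu$, whereas the $k_t$ are bounded in $C^\alpha$ for $\alpha<2\nu$.

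For (b), take $\mathcal G=\{e^{\zeta\cdot s}:|\zeta|\le1\}$. This set is bounded in $C^\infty(T)$. Its closed span in $\mathcal H(T)$ contains the polynomials, so it is all of $\mathcal H(T)$. By Theorem 3.5(b), the continuous seminorms $g\mapsto\varepsilon_n^{-1}R_n(Q_{T_0}g)$ are not equicontinuous on $C^\infty(T)$. The Banach–Steinhaus theorem gives a single $g\in C^\infty(T)$ at which they are unbounded. □

## 7 Conclusions and Future Directions

We asked whether conditioning can remove half of the smoothness of a covariance kernel. For separable kernels with a factor of Sobolev type it can, and inequality (1) is sharp up to a constant. The exponent $\gamma/2$ obtained by Nicholson et al. [2022] is therefore the best possible for their power exponential family in every dimension above one.

The sets used here are specially constructed, and we make no claim about grids or random designs. It would be useful to find geometric conditions on a boundary under which a separable kernel keeps its smoothness. We also do not know whether the Sobolev assumption can be removed, so that Theorem 3.5(a) holds for every product of two strictly positive definite Hölder kernels.
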